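# Oracle Inequalities for Boosted Fitted Q-Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosted Fitted Q-Iteration (B-FQI) is a boosting procedure whose target moves at every step. We ask when it is as accurate as an oracle that uses the optimal value function to label the data once and then runs supervised boosting. For base regressors that are linear in the labels we prove a dichotomy. If supervised boosting is bounded in supremum norm and has increments of order $1/k$, then below a positive discount factor B-FQI satisfies an oracle inequality on every MDP, without concentrability or Bellman completeness. Otherwise it diverges exponentially on some MDP at every positive discount factor. For policy evaluation we find the critical discount exactly. For control we show that the maximum over actions can cost a multiple of the discount factor in the exponent of the rate, which matches our upper bound. Matérn smoothers of integer order are on the stable side. Every product of even densities is on the unstable side, including an axis-parallel random forest.

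## 1. Introduction

Fitted Q-Iteration (FQI) with an averaging regressor never diverges (Gordon, 1995; Ormoneit & Sen, 2002; Ernst et al., 2005), but the bias of the regressor limits its accuracy. In supervised learning, boosting removes this limit: repeatedly fitting residuals with a very weak smoother attains minimax rates (Bühlmann & Yu, 2003). Tosatto et al. (2017) applied the idea to value iteration. Their algorithm, B-FQI, adds one fit of the Bellman residual per iteration. They observe that it is a single boosting run with a moving target, so the supervised theory cannot simply be imported.

This paper determines when that theory can be imported, for regressors that are linear in the labels. Two constants of the regressor, $K$ and $M$, govern the answer. They are finite or infinite together. Write $\gamma$ for the discount factor.

- **Control.** Every supervised rate $k^{-\beta}$ with $0\le\beta\le 1-40K\gamma$ passes to B-FQI, together with the supervised statistical error (Theorem 4). A loss of order $\gamma$ in the exponent is unavoidable in general (Theorem 8).
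- **Evaluation.** Every rate with $\beta<1$ passes to B-FQI if $\gamma<1/M$. If $\gamma>1/M$, B-FQI can diverge (Theorem 6).
- **Regressors.** In $\mathbb R^3$, the kernel $e^{-\|x\|_2}$ is safe on all MDPs at small discount, while $e^{-\|x\|_1}$ is safe at no positive discount (Section 5).

The convergence result of Tosatto et al. (2017, Corollary 3) requires the regressor to remove a fixed fraction of every residual, and $\gamma$ times a concentrability coefficient to be below one. The first condition excludes smoothers with eigenvalues tending to zero. The second excludes deterministic dynamics under a non-atomic sampling distribution.

The same recursion describes linearized Q-learning. Its stability has been proved under diagonal dominance of the kernel (Achiam et al., 2019) and under conditions tying the sampling policy to the greedy ones (Melo et al., 2008). Individual divergent examples are classical (Baird, 1995; Wiering, 2004), and Merke & Schoknecht (2004) characterize convergence for a given finite linear system. For evaluation, Xia & Wainwright (2022) analyze boosting combined with least-squares refitting, and van der Laan & Kallus (2026) avoid Bellman completeness by reweighting. Our condition involves the regressor alone, and it covers control.

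We borrow three ideas from analysis. Lemma 2 is a discrete form of weighted Hölder maximal regularity for parabolic equations (Ashyralyev & Sobolevskii, 1994; Lunardi, 1995). The quantity $1/M$ is a complex stability radius (Hinrichsen & Pritchard, 1986), and we show that deterministic MDPs attain it. Theorem 10 uses the unboundedness of triangular truncation (Kwapień & Pełczyński, 1970).

## 2. Definitions

We consider Markov Decision Processes (MDPs) with a finite action set $\mathcal A$, rewards bounded by $R_{\max}$ and discount $\gamma\in(0,1)$. Put $Q_{\max}=R_{\max}/(1-\gamma)$. A state is a point of a measurable space $\mathcal X$, possibly together with a *category* from a finite set. The optimal action-value function $Q^*$ is the fixed point of
$$(T^*Q)(x,a)=r(x,a)+\gamma\int\max_{a'}Q(x',a')\,P(dx'|x,a).$$
*Policy evaluation* is the case of one action.

**Norms and Operators.** Throughout, $\|\cdot\|$ is the supremum norm or the operator norm it induces. A *linear regressor* is a nonzero bounded linear operator $S$ on the bounded measurable functions on $\mathcal X$. It is applied separately to each action and category, and is extended to complex functions by linearity. Neither convention changes operator norms. An *averager* is a positive $S$ with $S1=1$. A *convolution regressor* is convolution with an integrable kernel on $\mathbb R^d$. We write
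$$B=I-S,\qquad H_j=SB^{j-1}\quad(j\ge1),\qquad\text{so that}\quad H_1+\dots+H_j=I-B^j .$$

**Definition 1.** Let $K=K(S)\in[1,\infty]$ be the least constant such that, for all $j\ge1$,
$$\|I-B^j\|\le K,\qquad \|H_j\|\le \frac Kj,\qquad \|H_j-H_{j+1}\|\le\frac K{j(j+1)}.\tag{1}$$
Let $\Omega=\{w\in\mathbb C:|1+w|>1\}$ and
$$G_w=S(w+S)^{-1},\qquad M=M(S)=\sup_{w\in\Omega}\|G_w\|,$$
with $M=\infty$ if $w+S$ is not invertible for some $w\in\Omega$.

**Theorem 1** (Nagy & Zemánek, 1999; Lyubich, 1999). *For a bounded operator $B$ on a complex Banach space, the following are equivalent:*

1. *$z-B$ is invertible for $|z|>1$, and $\sup_{|z|>1}\|(z-1)(z-B)^{-1}\|<\infty$ (Ritt's condition);*
2. *$\sup_j\|B^j\|<\infty$ and $\sup_j j\|B^{j+1}-B^j\|<\infty$.*

We have $w(w+S)^{-1}=I-G_w$. Also $H_j-H_{j+1}=H_iH_{j+1-i}$ with $i=\lceil j/2\rceil$, so the second bound in (1) gives the third with another constant. Hence $K<\infty$ if and only if $M<\infty$.

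Moreover, *$K$ is bounded on any family on which $M$ is bounded*. Indeed, the maximum principle applied to $(1+w)G_w$ gives $\|S\|\le M$, so Theorem 1 applies to the $\ell_\infty$-direct sum of the family.

**The Laplace smoother.** Let $S$ be convolution with $\frac12e^{-|x|}$ on $\mathbb R$, whose Fourier symbol is $(1+\xi^2)^{-1}$. With $b=1+1/w$, the kernel of $G_w$ is
$$\frac1{1+w}\cdot\frac{\sqrt b}{2}\,e^{-\sqrt b\,|x|},\qquad\text{so}\qquad\|G_w\|=\frac1{|1+w|\cos(\frac12\arg b)}.\tag{2}$$
On $\Omega$ we have $\operatorname{Re}b>1/2$, so $\|G_w\|<\sqrt2$. Taking $w=\mathrm it$ with $t\to0$ shows that $M=\sqrt2$.

## 3. Boosted Fitted Q-Iteration and Its Oracle

Let $T$ be an operator on action-value functions with
$$\|TQ-TQ'\|\le\gamma\|Q-Q'\|.\tag{3}$$
One choice is $T^*$. Another is the empirical operator of a fixed dataset, $(\hat T^*Q)(X_i,A_i)=R_i+\gamma\max_aQ(X_i',a)$. In that case $S$ reads only the sample points, and we set $\hat T^*Q=0$ elsewhere.

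Starting from $Q_0=F_0=0$, B-FQI and its *oracle* are
$$Q_{k+1}=Q_k+S(TQ_k-Q_k),\qquad F_{k+1}=F_k+S(TQ^*-F_k).\tag{4}$$
The oracle is supervised $L_2$-boosting. Its labels are the values of $Q^*$, with centered noise when $T=\hat T^*$.

**Definition 2.** For $0\le\beta<1$, the *oracle error* is
$$\mathcal E_k^\beta=\max_{0\le j\le k}\Big(\frac{j+1}{k+1}\Big)^\beta\|F_j-Q^*\| .$$

If $\|F_j-Q^*\|\le c(j+1)^{-\beta}+\sigma_j$ with $\sigma_j\ge0$ nondecreasing, then $\mathcal E^\beta_k\le c(k+1)^{-\beta}+\sigma_k$. Thus the oracle error preserves bias–variance bounds. If $F_k\to Q^*$ and $\beta>0$, then $\mathcal E_k^\beta\to0$.

### 3.1. Remarks

Tosatto et al. (2017) define $S$ by least squares, while their experiments also use tree ensembles, which are not projections. Our setting covers kernel smoothers, penalized least squares, and forests whose splits ignore the labels. They also truncate each fit at a level no smaller than the norm of the residual. This never affects an averager, and we omit it.

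**FQI comparison.** B-FQI equals FQI when $S$ is a linear projection. In general, unrolling (4) gives $Q_k=\sum_{j<k}H_{k-j}TQ_j$, so B-FQI combines all past targets with signed weights. The usual contraction argument would need $\gamma\sum_j\|H_j\|<1$. This series diverges for every convolution averager (Appendix A).

## 4. Theoretical Analysis

We prove the oracle inequality (Section 4.1), show that its restrictions are needed (Section 4.2), and derive a finite-sample bound (Section 4.3).

### 4.1. Error Propagation

The idea is to use (3) twice: between an iterate and $Q^*$, and between two iterates. The second use shows that the target moves slowly whenever the iterates do. We therefore measure both the size of a sequence and its regularity in time.

Assume $K<\infty$ and fix $\beta\in[0,1)$. For a finite sequence of functions $u=(u_t)_{t=1}^n$, let $\|u\|_\beta$ be the least $c$ such that
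$$\|u_t\|\le c\,t^{-\beta}\ \text{ for all }t,\qquad \|u_t-u_s\|\le c\,s^{-\beta}\sqrt{(t-s)/t}\ \text{ for all }s<t .$$

**Lemma 2.** *Let $v_1=0$ and $v_{t+1}=Bv_t+Su_t$. Then $\|v\|_\beta\le\frac{20K}{1-\beta}\|u\|_\beta$.*

*Proof.* Normalize $\|u\|_\beta=1$ and put $\kappa=K/(1-\beta)$. We have
$$v_t=\sum_{i<t}H_{t-i}u_i=(I-B^{t-1})u_t+\sum_{i<t}H_{t-i}(u_i-u_t).$$
Splitting at $i=t/2$ gives $\sum_{i<t}i^{-\beta}(t-i)^{-1/2}\le3(t/2)^{1/2-\beta}/(1-\beta)$. Hence, by (1),
$$\|v_t\|\le(1+3\sqrt2)\,\kappa t^{-\beta}\le6\kappa t^{-\beta}.$$

Now let $s<t$ and $h=t-s$. If $h\ge t/2$, then $\|v_t-v_s\|\le12\kappa s^{-\beta}\le17\kappa s^{-\beta}\sqrt{h/t}$. Otherwise $h<s$ and $t<2s$, and we use the identity
$$\begin{aligned}v_t-v_s={}&(B^{s-1}-B^{t-1})u_s+(I-B^h)(u_t-u_s)\\&+\sum_{s\le i<t}H_{t-i}(u_i-u_t)+\sum_{i<s}(H_{t-i}-H_{s-i})(u_i-u_s).\end{aligned}$$
Put $U=s^{-\beta}\sqrt{h/s}$. Since $B^{s-1}-B^{t-1}=H_s+\dots+H_{t-1}$, the first three terms have norms at most $KU$, $KU$ and $2KU$.

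By (1), $\|H_{j+h}-H_j\|\le Kh/(j(j+h))$. Writing $j=s-i$, the fourth term therefore has norm at most
$$\frac K{\sqrt s}\sum_{i<s}\frac{h\,i^{-\beta}}{\sqrt j\,(j+h)} .$$
The indices $i\ge s/2$ contribute at most $2\pi KU$, because $\int_0^\infty\frac{h\,dx}{\sqrt x(x+h)}=\pi\sqrt h$. The remaining indices have $j>s/2$ and contribute at most $2^{3/2}\kappa s^{-\beta}h/s\le3\kappa U$.

The total is at most $(7+2\pi)\kappa U\le20\kappa s^{-\beta}\sqrt{h/t}$. □

For the oracle, a bound on size already implies regularity.

**Lemma 3.** *Let $f_t=F_{t-1}-Q^*$ for $1\le t\le n$, and let $a=\max_t t^\beta\|f_t\|$. Then $\|f\|_\beta\le25\sqrt K\,a$.*

*Proof.* We may assume $n\ge2$. Let $d_t=f_{t+1}-f_t=H_tTQ^*$ and $b=\max_{t<n}t^{1+\beta}\|d_t\|$. Fix $t<n$, and put $h=\lceil t/(32K)\rceil$ and $l=\lceil t/2\rceil$.

For $t-h<i\le t$ we have $i\ge3t/4$, $i\ge l$ and $i-l+1\ge t/4$. Therefore
$$\|d_i-d_t\|=\Big\|\sum_{j=i-l+1}^{t-l}H_jd_l\Big\|\le\frac t{32K}\cdot\frac{4K}t\cdot4b\,t^{-1-\beta}=\frac b2\,t^{-1-\beta}.$$
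The mean of these $h$ increments $d_i$ is $(f_{t+1}-f_{t+1-h})/h$, which has norm at most $75Ka\,t^{-1-\beta}$. It follows that $b\le75Ka+b/2$, that is, $b\le150Ka$.

For any $s<t$,
$$\|f_t-f_s\|\le s^{-\beta}\min\{2a,\ b(t-s)/s\}.$$
If $s\le t/2$, the first entry is at most $2\sqrt2\,a\sqrt{(t-s)/t}$. Otherwise the geometric mean of the two entries is at most $2\sqrt{ab}\sqrt{(t-s)/t}$. Finally, $2\sqrt{150}<25$. □

**Theorem 4** (Oracle inequality). *Let $T$ satisfy (3), let $0\le\beta<1$, and suppose that $\gamma\le(1-\beta)/(40K)$. Then, for every $k$,*
$$\|Q_k-Q^*\|\le50\sqrt K\;\mathcal E_k^\beta .$$

*Proof.* Take $n=k+1$, and put $e_t=Q_{t-1}-Q^*$ and $u_t=TQ_{t-1}-TQ^*$. By (3), $\|u_t\|\le\gamma\|e_t\|$ and $\|u_t-u_s\|\le\gamma\|e_t-e_s\|$. Hence $\|u\|_\beta\le\gamma\|e\|_\beta$.

By (4), $v=e-f$ satisfies the recursion of Lemma 2. Thus
$$\|e\|_\beta\le\|f\|_\beta+\frac{20K\gamma}{1-\beta}\|e\|_\beta\le\|f\|_\beta+\tfrac12\|e\|_\beta .$$
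Lemma 3, with $a=(k+1)^\beta\mathcal E_k^\beta$, completes the proof. □

The inequality is deterministic, so it holds for each dataset separately. If a model is available, any discount can be reached by taking $T=(T^*)^m$ with $\gamma^m\le(1-\beta)/(40K)$.

**Remark: $\tau$-greedy policies.** Tosatto et al. (2017) also allow $T^*$ to be replaced at step $k$ by the Bellman operator of a policy $\pi_k$ with $T^{\pi_k}Q_k\ge T^*Q_k-\tau_k\|Q_k\|$. Our proof uses the same operator at every step, and this hypothesis cannot be dropped. The following is proved in Appendix A.

**Proposition 5.** *For every convolution averager and every $\gamma\in(0,1)$, there are a two-action MDP and $\tau_k$-greedy policies with $\tau_k\to0$ for which the B-FQI iterates are unbounded.*

### 4.2. Tightness

**Theorem 6** (Critical discount for evaluation). *Let $S$ be a linear regressor.*

*(a) If $\gamma M<1$, then in every policy evaluation problem, exact or empirical, $\|Q_k-Q^*\|\le C\,\mathcal E^\beta_k$ for all $k$ and $\beta\in[0,1)$. The constant $C$ depends only on $\beta$, $\gamma$ and an upper bound on $M$ smaller than $1/\gamma$.*

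*(b) If $\gamma M>1$, there is a deterministic one-action MDP on which $\|Q_k-Q^*\|$ grows exponentially. For a convolution regressor, one category suffices.*

*Proof.* (a) Write $TQ=r+\gamma PQ$ with $\|P\|\le1$, and put $A=S(I-\gamma P)$. For $w\in\Omega$,
$$w+A=(w+S)(I-\gamma G_wP),\qquad (w+A)^{-1}A=(I-\gamma G_wP)^{-1}G_w(I-\gamma P).$$
Hence $M(A)\le2M/(1-\gamma M)$, which bounds $K(A)$. In the notation of Theorem 4, $v=e-f$ satisfies
$$v_{t+1}=(I-A)v_t+A\tilde u_t,\qquad\tilde u_t=\gamma(I-\gamma P)^{-1}Pf_t .$$
Lemma 2 used only (1), so it applies to $A$ and gives $\|v\|_\beta\le\frac{20K(A)}{1-\beta}\frac\gamma{1-\gamma}\|f\|_\beta$. Now apply Lemma 3.

(b) Let $\Omega_0$ be the unbounded component of $\{w\in\Omega:w+S\text{ is invertible}\}$. If $\Omega_0\ne\Omega$, then $G_w=I-w(w+S)^{-1}$ is unbounded near a boundary point of $\Omega_0$ in $\Omega$. In either case, $\gamma\|G_{w_1}\|>1$ for some $w_1\in\Omega_0$.

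The complex unit ball is the closed convex hull of the simple functions whose values are roots of unity. So there are such a function $u_0$ and a point $x_0$ for which
$$\Phi(w)=\gamma\,(G_wu_0)(x_0)$$
satisfies $|\Phi(w_1)|>1$. The function $\Phi$ is holomorphic on $\Omega_0$ and vanishes at infinity. Its image is thus open and connected, with points on both sides of the unit circle, so it contains a root of unity. After dividing $u_0$ by that root, $\Phi(w)=1$ for some $w\in\Omega_0$.

Choose $N\ge3$ such that the values of $u_0$ are powers of $\omega=e^{2\pi\mathrm i/N}$. Using $N$ categories, put $u(x,j)=\omega^ju_0(x)$, $y_j=(x_0,j)$ and $q=G_wu$. Then
$$\gamma\,q(y_j)=\omega^j\qquad(0\le j<N).\tag{5}$$
Let a state $y$ move to $y_j$ when $u(y)=\omega^j$. Then $\gamma Pq=u$, and $(w+S)q=Su$ gives
$$(I-S+\gamma SP)\,q=(1+w)\,q .$$
With reward $r=\operatorname{Re}(q-u)$ we obtain $Q^*=\operatorname{Re}q$ and $Q^*-Q_k=\operatorname{Re}((1+w)^kq)$. By (5), $\|Q_k-Q^*\|\ge|1+w|^k/(2\gamma)$. The MDP is deterministic, so the same holds with the empirical operator.

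For a convolution regressor, translate so that $x_0=0$. For $w\in\Omega_0$ the symbol of $w+S$ does not vanish, so by Wiener's lemma $G_w$ has an integrable kernel. Define $u_L(x)=\omega^ju_0(x-jL\mathbf e_1)$ on the slab $-L/2\le x_1-jL<L/2$, for $j\in\mathbb Z$.

As $L\to\infty$, the functions $w\mapsto\gamma(G_wu_L)(0)$ converge to $\Phi$ pointwise by dominated convergence, and they are locally uniformly bounded. By the theorems of Vitali and Hurwitz, one of them takes the value 1 at some $w\in\Omega_0$. Since $u_L(x+L\mathbf e_1)=\omega u_L(x)$, equation (5) holds with $u=u_L$ and $y_j=jL\mathbf e_1$. The rest is unchanged. □

Theorems 1, 4 and 6(b) give the dichotomy.

**Corollary 7.** *There is a positive discount at which B-FQI is bounded on every MDP if and only if $\sup_k\|(I-S)^k\|<\infty$ and $\sup_kk\|S(I-S)^k\|<\infty$.*

For the Laplace smoother, the critical discount for evaluation is exactly $1/\sqrt2$. By scaling, it is the same at every bandwidth. Below it, evaluation inherits every exponent $\beta<1$. We now show that control does not.

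**Theorem 8** (Cost of the maximum). *Let $S$ be the Laplace smoother and $T=T^*$. For every $\gamma\in(0,1)$ there is a deterministic two-action MDP with $\|F_k-Q^*\|\le K/(k+1)$ on which $\|Q_k-Q^*\|$ is not $O(k^{-\beta})$ for any $\beta>1-\gamma/64$.*

*Proof.* Define $g:\mathbb R\to\{\pm1\}$ by $g(x)=(-1)^m$ when $\frac14\le16^m|x|<4$, for $m\ge1$. Extend $g$ to the rest of the line so that $(Sg)(0)=0$. This is possible because $\{|x|\ge\frac14\}$ has Laplace mass greater than $\frac12$.

Let $w_m=256^{-m}$. By (2), $(1+w_m)G_{w_m}$ is convolution with a Laplace density of rate between $16^m$ and $1.002\cdot16^m$. This density gives the $m$-th annulus mass at least $e^{-0.251}-e^{-4}>0.759$. Hence
$$(-1)^m(G_{w_m}g)(0)\ge\tfrac12 .\tag{6}$$

The actions are $a=\pm1$ and the reward is $r(x,a)=-a(Sg)(x)$. Action $a$ leads from $x$ to the state $0$ if $g(x)=a$. Otherwise it leads to a second category, which is absorbing and has zero reward. Since $r(0,\cdot)=0$, we have $Q^*=r$. Thus $F_k-Q^*=aH_{k+1}g$ on the first category, which proves the bound on the oracle.

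Put $v_k=\max_aQ_k(0,a)$ and $v_{-1}=0$. Then $T^*Q_k-Q^*=\gamma v_k(1+ag)/2$. Since $S1=1$, unrolling (4) gives
$$Q_k(0,a)=\tfrac\gamma2v_{k-1}+a\,d_k,\qquad d_k=(H_{k+1}g)(0)+\tfrac\gamma2\sum_{j<k}v_j\,(H_{k-j}g)(0).$$
By induction, $|d_k|\le v_k\le\|Q_k-Q^*\|$.

Let $\epsilon=\gamma/64$. It suffices to show that $V=\sum_kv_k(k+1)^{-\epsilon}$ is infinite, so suppose it is finite. For $w>0$ we have $\sum_{j\ge1}H_j(1+w)^{-j}=G_w$, and therefore
$$\sum_{k\ge0}\frac{d_k}{(1+w)^{k+1}}=(G_wg)(0)\Big(1+\frac\gamma2\sum_{k\ge0}\frac{v_k}{(1+w)^{k+1}}\Big).\tag{7}$$

For integers $t\ge1$, let $\phi_m(t)=w_m^\epsilon(1+w_m)^{-t}$. This is unimodal in $m$, so its alternating partial sums satisfy
$$\Big|\sum_{m=1}^n(-1)^m\phi_m(t)\Big|\le\max_m\phi_m(t)\le\sup_{w>0}\frac{w^\epsilon}{1+wt}\le t^{-\epsilon}.$$
Without the signs, keeping only the terms with $w_m\le1/t$ gives
$$\sum_{m\ge1}\phi_m(t)\ge\frac{t^{-\epsilon}}{e\,(256^\epsilon-1)}\ge\frac4\gamma\,t^{-\epsilon},$$
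because $256^\epsilon-1\le\gamma(2^{1/8}-1)<\gamma/(4e)$.

Multiply (7) at $w=w_m$ by $(-1)^mw_m^\epsilon$, sum over $m\le n$, use (6), and let $n\to\infty$. We get $V\ge\frac12\sum_mw_m^\epsilon+V$, a contradiction. □

For this regressor and $\gamma\le1/(40K)$, the supremum of the exponents that always transfer to control thus lies between $1-40K\gamma$ and $1-\gamma/64$.

### 4.3. Finite-Sample Error Analysis

Theorem 4 reduces finite-sample analysis to a supervised computation. We illustrate this on the circle $\mathcal X=\mathbb R/\mathbb Z$. The dataset holds one independent transition from each pair $(i/n,a)$ and is reused at every iteration. Let
$$(D_ny)_i=n^2(2y_i-y_{i-1}-y_{i+1}).$$
For an integer $p\ge1$, the regressor applies $(I+D_n)^{-p}$ to the labels and interpolates linearly. It is an averager whose bandwidth does not shrink with $n$.

**Theorem 9.** *There is $c_p>0$ with the following property. Suppose each $Q^*(\cdot,a)$ has Hölder $C^\alpha$ norm at most $L$, where $0<\alpha<2p$, and that $\gamma\le c_p(1-\frac\alpha{2p})$. Let $\delta\in(0,1)$, $\ell=\log(2n|\mathcal A|/\delta)\le n$ and $k=\lfloor(n/\ell)^{2p/(2\alpha+1)}\rfloor$. With probability at least $1-\delta$,*
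$$\|Q_k-Q^*\|\le C_{p,\alpha}\,(L+Q_{\max})\,(\ell/n)^{\alpha/(2\alpha+1)} .$$
*For policy evaluation with $p=1$, the bound holds for every $\gamma<1/\sqrt2$, with a constant that also depends on $\gamma$.*

The proof is in Appendix B. The rate is the minimax rate of supervised regression in supremum norm (Stone, 1982). Only $Q^*$ is assumed smooth. Nothing is assumed about the transitions or the intermediate Bellman residuals.

## 5. Results for Specific Regressors

### 5.1. Product Kernels and Forests

**Theorem 10.** *Let $S$ be convolution with $\phi_1(x)\phi_2(y)$, where $\phi_1$ and $\phi_2$ are even probability densities on $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$, with $d_1,d_2\ge1$. Then $M=\infty$. Hence, for every $\gamma\in(0,1)$, B-FQI diverges exponentially on some deterministic one-action MDP on $\mathbb R^{d_1+d_2}$.*

*Proof.* Suppose $M<\infty$. The symbols $\hat\phi_1,\hat\phi_2$ are real and continuous, equal 1 at the origin, and vanish at infinity. Given $n$ and $\epsilon\in(0,1)$, we can thus choose frequencies with $\hat\phi_1(\xi_i)=\epsilon^i$ and $\hat\phi_2(\eta_j)=\epsilon^{n+1-j}$ for $1\le i,j\le n$. Put
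$$u(x,y)=\sum_{i\ne j}\frac{e^{\mathrm i\xi_i\cdot x}\,e^{\mathrm i\eta_j\cdot y}}{j-i}.$$
Hilbert's inequality, $|\sum_{i\ne j}a_ib_j/(j-i)|\le\pi\|a\|_2\|b\|_2$, gives $\|u\|\le\pi n$. For $w=\epsilon^{n+1}$,
$$(G_wu)(0)=\sum_{i\ne j}\frac1{j-i}\cdot\frac{\epsilon^{i-j}}{1+\epsilon^{i-j}}\ \xrightarrow[\epsilon\to0]{}\ \sum_{i<j}\frac1{j-i}\ge n(\log n-1).$$
So $M\ge(\log n-1)/\pi$ for every $n$, a contradiction. □

In dimension $d\ge2$ this covers the Gaussian kernel and the normalized kernel $e^{-\|x\|_1}$. It also covers the infinite forest in which each tree cuts the axes at independent homogeneous Poisson processes and averages over the resulting boxes. All three are averagers, so FQI converges with them on every MDP.

### 5.2. Matérn Kernels

For an integer $p\ge1$, the Matérn smoother $(I-\Delta)^{-p}$ on $\mathbb R^d$ has $M<\infty$ by Lemma 12 in Appendix B. Theorems 4 and 6(a) therefore apply to it. For $d=3$ and $p=2$ its kernel is $e^{-\|x\|_2}/(8\pi)$.

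### 5.3. Weakening the Regressor over Time

Tosatto et al. (2017) suggest varying the complexity of the regressor across iterations. One such schedule removes the ceiling on the discount. Let $D$ be $-\Delta$ or a graph Laplacian, so that $k(k+D)^{-1}$ is an averager for all $k>0$.

**Proposition 11.** *Use $S_k=(k+1+D)^{-1}$ at step $k$ of both recursions in (4). For every $\gamma<1$ and $0\le\beta<1-\gamma$,*
$$\|Q_k-Q^*\|\le\frac{1-\beta}{1-\beta-\gamma}\,\mathcal E_k^\beta .$$

*Proof.* The resolvent identity gives $(I-S_k)S_{k-1}=S_k$. By induction, for $k\ge1$,
$$Q_k=(k+D)^{-1}\sum_{j<k}TQ_j,\qquad F_k=k(k+D)^{-1}TQ^*.$$
This is the form of dual averaging (Nesterov, 2009). It follows that
$$\|Q_k-Q^*\|\le\|F_k-Q^*\|+\frac\gamma k\sum_{j<k}\|Q_j-Q^*\|.$$
The order statistics of $k$ uniform variables have means $j/(k+1)$, so Jensen's inequality gives $\frac1k\sum_{j=1}^k(\frac j{k+1})^{-\beta}\le\frac1{1-\beta}$. Therefore $m=\max_{j\le k}(j+1)^\beta\|Q_j-Q^*\|$ satisfies $m\le(k+1)^\beta\mathcal E_k^\beta+\frac\gamma{1-\beta}m$. □

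## 6. Conclusion and Future Works

For a fixed linear regressor, a property of supervised boosting decides whether B-FQI is safe on all MDPs at some positive discount. When the property holds, supervised error bounds carry over. The maximum over actions can then reduce the exponent by an amount of order $\gamma$, and by no more.

Several questions remain open. The discount that Theorem 4 guarantees for control is small, and we only locate the critical value between $1/(40K)$ and $1/M$. Our analysis also does not cover trees whose splits depend on the labels, or datasets redrawn at every iteration.

## A. Non-Greedy Policies

The mechanism is a failure of $\ell_\infty$-maximal regularity, a property studied by Kalton & Portal (2008).

*Proof of Proposition 5.* Let $\phi$ be the kernel. If $\sum_j\|H_j\|$ were finite, $(1-\hat\phi)^j$ would converge uniformly. Its limit would be continuous and $\{0,1\}$-valued, equal to 0 at the origin and tending to 1 at infinity. This is impossible, so $\sum_j\|H_j\|=\infty$.

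Consider the Banach space of sequences $\theta=(\theta_j)_{j\ge1}$ of bounded measurable functions with $\|\theta_j\|\to0$. On it, the functionals
$$\Lambda_k\theta=\sum_{j=1}^{k-1}(H_{k-j}\theta_j)(0)$$
have norms $\sum_{j<k}\|H_j\|\to\infty$. By the uniform boundedness principle, $(\Lambda_k\theta)_k$ is unbounded for some $\theta$. Passing to its positive or negative part and rescaling, we may assume $0\le\theta_j\le1$.

Take three categories. Both actions move $(x,1)$ to $(x,2)$, and $(x,2)$ to the absorbing state $(x,3)$. The only nonzero reward is 1, for the first action in category 2. For $k\ge1$, the two values of $Q_k$ in category 2 are 1 and 0, so $\|Q_k\|\ge1$.

Let $\pi_k$ be greedy, except that for $k\ge1$ it takes the second action at $(x,2)$ with probability $\theta_k(x)$. This policy is $\tau_k$-greedy with $\tau_k=\|\theta_k\|\to0$. The target in category 1 is $\gamma(1-\theta_k)$ for $k\ge1$, and 0 for $k=0$. Hence $Q_k((0,1),a)=\gamma(1-\Lambda_k\theta)$ for $k\ge2$, which is unbounded. □

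## B. Proofs of Sections 4.3 and 5.2

**Lemma 12.** *Let $D$ be $-\Delta$ on $\mathbb R^d$ or $D_n$, and let $p\ge1$ be an integer. Then $M((I+D)^{-p})$ is bounded by a constant depending only on $p$ and, in the first case, $d$. Moreover, $M((I+D_n)^{-1})\le\sqrt2$.*

*Proof.* We first bound $R_b=b(b+D)^{-1}$ for $b\notin(-\infty,0]$. Put $c=\cos(\frac12\arg b)$.

On $\mathbb R^d$, let $\sigma=e^{-\frac{\mathrm i}2\arg b}$ and write
$$(b+|\xi|^2)^{-1}=\sigma\int_0^\infty e^{-t\sigma b}\,e^{-t\sigma|\xi|^2}dt .$$
The Gaussian kernel with symbol $e^{-t\sigma|\xi|^2}$ has $L_1$ norm $c^{-d/2}$, and $\operatorname{Re}(\sigma b)=c|b|$. So $\|R_b\|\le c^{-1-d/2}$.

For $D_n$, put $\zeta=\sqrt{b/(b+4n^2)}$ and $\rho=(1-\zeta)/(1+\zeta)$. The kernel of $R_b$ is the periodization of $\zeta\rho^{|j|}$, so
$$\|R_b\|\le|\zeta|\frac{1+|\rho|}{1-|\rho|}=\frac{|\zeta|}{\operatorname{Re}\zeta}\cdot\frac{1+|\zeta^2|+|1-\zeta^2|}2\le c^{-2}.\tag{8}$$
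The last step uses $|\arg\zeta|\le\frac12|\arg b|$ and $|b+4n^2|\ge c(|b|+4n^2)$.

For $S=(I+D)^{-p}$, partial fractions give
$$G_w=\frac1p\sum_{z^p=-1/w}\frac z{z-1}\,R_{1-z}.$$
The condition $w\in\Omega$ means $\operatorname{Re}z^p<\frac12$. Thus $|z-1|$ is bounded below in terms of $p$. Also $|\arg(z-1)|\ge\pi/(3p)$, since otherwise $|z|\ge1$ and $|\arg z^p|<\pi/3$. So $|\arg(1-z)|\le\pi-\pi/(3p)$, and every term is uniformly bounded.

Finally, let $p=1$ and $D=D_n$. Then $G_w=R_b/(1+w)$ with $b=1+1/w$ and $\operatorname{Re}b>0$. Hence $\zeta^2=re^{\mathrm i\psi}$ with $r\le\cos\psi$. Since $r+|1-re^{\mathrm i\psi}|$ is nondecreasing in $r$, (8) gives
$$\|R_b\|\le\frac{1+\cos\psi+|\sin\psi|}{2\cos(\psi/2)}=\cos\tfrac\psi2+\big|\sin\tfrac\psi2\big|\le\sqrt2 .\qquad\square$$

*Proof of Theorem 9.* Let $J$ be restriction to the grid, $\iota$ linear interpolation, $S_0=(I+D_n)^{-p}$ and $B_0=I-S_0$. Then $S=\iota S_0J$ and $J\iota=I$, so $G_w=\iota S_0(w+S_0)^{-1}J$. By Lemma 12, $K(S)$ and $K(S_0)$ are at most some $K_p$ independent of $n$. Put $c_p=1/(40K_p)$ and $\beta=\alpha/(2p)$. Below, $C$ depends only on $p$ and $\alpha$.

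Fix an action and let $q=Q^*(\cdot,a)$. The oracle is $F_j=\iota(I-B_0^j)(Jq+\eta)$, where the entries of $\eta$ are independent, centered and bounded by $2Q_{\max}$.

*Bias.* Mollifying $q$ at scale $h\le1$ with a kernel of sufficiently high order gives $q_h$ with $\|q-q_h\|\le CLh^\alpha$ and $\max_{i\le2p}\|q_h^{(i)}\|\le CLh^{\alpha-2p}$. Since $\|D_n^iJq_h\|\le\|q_h^{(2i)}\|$, we have $Jq_h=S_0g$ with $\|g\|\le CLh^{\alpha-2p}$. By (1), with $h=(j+1)^{-1/(2p)}$,
$$\|B_0^jJq\|\le CL\Big(h^\alpha+\frac{h^{\alpha-2p}}{j+1}\Big)\le CL\,(j+1)^{-\beta}.$$
Interpolation adds at most $CLn^{-\min(\alpha,1)}$.

*Noise.* The eigenvalue of $D_n$ at frequency $|m|\le n/2$ is at least $16m^2$. For $j\ge1$, each row of the circulant matrix $I-B_0^j$ therefore has squared Euclidean norm at most
$$\frac1n\sum_m\min\{1,\,j|m|^{-2p}\}^2\le\frac{Cj^{1/(2p)}}n .$$
Apply Hoeffding's inequality and a union bound over grid points, actions and $j\le k$, noting that $\log k\le C\ell$. With probability at least $1-\delta$, all noise terms are at most $CQ_{\max}k^{1/(4p)}\sqrt{\ell/n}$.

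On this event,
$$\mathcal E_k^\beta\le C\Big(L(k+1)^{-\beta}+Ln^{-\min(\alpha,1)}+Q_{\max}\,k^{1/(4p)}\sqrt{\ell/n}\Big).$$
Substituting the value of $k$ and applying Theorem 4 gives the first claim. The second follows in the same way from Theorem 6(a) and $M\le\sqrt2$. □
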